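# The Computational Barrier of Sparse PCA from a Worst-Case Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $s$-sparse leading eigenvector with eigengap $\theta$ can be estimated from about $s\log d/\theta^2$ observations, but the known efficient estimators need about $s^2\log d/\theta^2$. The existing evidence for this gap either assumes that a similar planted problem is hard on average or restricts the class of algorithms. We derive the gap from the exponential time hypothesis, a worst-case assumption about 3-SAT. Our model is the class of *locally Gaussian* data, in which any $K\gg s$ variables have exactly the joint law of $n$ independent Gaussian observations. Exhaustive search and convex relaxation keep their usual guarantees in this class. We prove that at $n=s^2/\theta^2$, for sparsity levels between $\log d$ and $\exp((\log d)^{c})$, every polynomial-time estimator has worst-case squared correlation at most $\log d/s$ with the truth. The main ingredient is a reduction from 3-SAT to graphs that contain one biclique and are otherwise locally sparse. The same reduction shows that planted biclique is hard in $K$-wise independent random graphs.

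## 1 Introduction

Let $\mathbf X\in\mathbb R^{n\times d}$ be a data matrix whose rows have covariance $\mathbf\Sigma$. Suppose that the leading eigenvector $\mathbf u^*$ of $\mathbf\Sigma$ has at most $s$ nonzero entries, and that the two largest eigenvalues differ by at least $\theta$. Maximizing the sample variance over $s$-sparse unit vectors estimates $\mathbf u^*$ consistently once $n\gg s\log d/\theta^2$ (Vu and Lei, 2013). Efficient methods for general covariance matrices, including convex relaxation (Vu et al., 2013) and the two-stage procedure of Wang, Lu and Liu (2014), require

$$n\gtrsim s^2\log d/\theta^2. \tag{1.1}$$

The recent combinatorial method of Kumar et al. (2026) also needs a number of samples quadratic in $s$.

Wang, Lu and Liu (2014, §6) justify (1.1) by the conjectured hardness of planted clique. A basic question is whether the factor $s^2$ follows from a standard worst-case assumption. Earlier work gives three kinds of evidence.

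- Berthet and Rigollet (2013), Wang, Berthet and Samworth (2016), Gao, Ma and Zhou (2017) and Brennan and Bresler (2019) reduce from planted clique. These results explain one statistical–computational gap by assuming another.
- Krauthgamer, Nadler and Vilenchik (2015), Ma and Wigderson (2015), Ding et al. (2024) and Garg et al. (2026) prove unconditional bounds for semidefinite programs, low-degree polynomials or streaming algorithms. They do not cover all efficient estimators.
- Magdon-Ismail (2017) and Chan, Papailiopoulos and Rubinstein (2016) prove worst-case hardness of the optimization problem. Their inputs need not resemble sample covariance matrices, so no sample size threshold follows.

For sparse regression, Zhang, Wainwright and Jordan (2014) obtain a gap from a worst-case assumption by using an ill-conditioned design. We know of no comparable result for sparse PCA.

Our starting point is a feature of the analysis of Wang, Lu and Liu (2014). It allows non-spiked covariance matrices, and it accesses the data only through concentration bounds for submatrices of the sample covariance. This is why it extends to non-Gaussian and dependent data. It suggests a model in which *every $K$ columns of $\mathbf X$ are distributed exactly as under independent Gaussian sampling*, and nothing else is assumed. We call such data locally Gaussian.

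This paper makes three contributions.

- We locate the computational threshold of sparse PCA for locally Gaussian data under the exponential time hypothesis (ETH). In the sparsity range of Theorem 4.1, the threshold for $n\theta^2$ lies between $s^2$ and $Cs^2\log d$. Without computational constraints it is of order $s\log d$.
- We reduce 3-SAT to finding an *isolated* biclique. Earlier ETH reductions for dense subgraphs (Braverman et al., 2017; Manurangsi, 2017) give upper bounds on density when the formula is unsatisfiable. A statistical lower bound also needs such bounds when it is satisfiable, because everything except the signal must pass for noise.
- We show under ETH that planted biclique is hard in $K$-wise independent random graphs.

The lower bound concerns the locally Gaussian class. We do not prove it for fully independent observations. We return to this point in §6.

In §2 we define the model. In §3 we describe the reduction. We state the results in §4 and prove them in §5 and the appendices.

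**Notation:** For $J\subseteq\{1,\dots,d\}$, $\mathbf X_J$ consists of the columns indexed by $J$, and $\mathbf\Sigma_J$ is the corresponding principal submatrix. We write $\widehat{\mathbf\Sigma}=\mathbf X^T\mathbf X/n$. For a symmetric matrix, $\|\mathbf A\|_{2,s}$ is the maximum of $|\mathbf v^T\mathbf A\mathbf v|$ over $s$-sparse unit vectors. For a vertex set $T$, $e(T)$ is the number of edges inside $T$. Logarithms are natural, and $c,C$ are absolute constants.

## 2 Background

**Statistical Model:** Let $\Theta_d(s,\theta)$ be the set of covariance matrices with $\lambda_1\le 2$, $\lambda_1-\lambda_2\ge\theta$ and an $s$-sparse leading eigenvector $\mathbf u^*$.

**Definition 2.1.** A law $\mathbb Q$ on $\mathbb R^{n\times d}$ belongs to $\mathcal G_K(\mathbf\Sigma)$ if, for every $J$ with $|J|\le K$, the rows of $\mathbf X_J$ are independent $\mathcal N(\mathbf 0,\mathbf\Sigma_J)$ vectors.

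An estimator is a randomized algorithm that outputs a unit vector. It reads each entry of $\mathbf X$ to polynomially many bits. Rounded Gaussian vectors can be sampled with exponentially small total variation error, so we ignore rounding.

**Complexity Assumption:** We use the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Hypothesis 2.2 (ETH).** For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{c\nu}$.

Call a 3-CNF formula *admissible* if each variable occurs in between one and five clauses and there is at most one satisfying assignment.

**Lemma 2.3.** Under ETH, no bounded-error randomized algorithm decides admissible formulas with $N$ clauses in time $\exp(N^{0.999})$.

*Proof.* By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), ETH fails if formulas with $O(\nu)$ clauses can be decided in time $2^{o(\nu)}$. Adding a random Toeplitz system of affine equations, of random length, to a satisfiable formula leaves exactly one solution with probability $\Omega(1/\nu)$ (Valiant and Vazirani, 1986). This system has a circuit of size $\nu\log^{O(1)}\nu$.

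Introduce one variable per gate, and then a chain of equal copies of each variable, one per occurrence. Both steps preserve the number of solutions, and they give $N=\nu\log^{O(1)}\nu$. An unsatisfiable formula stays unsatisfiable, so repetition completes the reduction. □

**Isolated Bicliques:** The following notion connects 3-SAT with the statistical model.

**Definition 2.4.** A graph is *$(M,t)$-sparse outside $S$* if

$$e(T\cup S)-e(S)\le t|T|\qquad\text{whenever } T\cap S=\emptyset,\ |T|\le M. \tag{2.1}$$

It is *$(M,t)$-sparse* if this holds with $S=\emptyset$. A bipartite graph has an *isolated $k$-biclique* $S=S_L\cup S_R$ if $S$ induces a complete bipartite graph with $k$ vertices on each side, and the graph is $(M,t)$-sparse outside $S$.

## 3 "Hide after Isolate" for Sparse PCA

The reduction has two stages. The "isolate" stage turns a formula into a list of bipartite graphs. The "hide" stage turns a graph into a data matrix.

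### 3.1 "Isolate" Stage: From Formulas to Graphs

We start from a clique problem with a unique solution. The next lemma uses standard low-degree encodings.

**Lemma 3.1.** Given an admissible formula with $N$ clauses, one can construct an integer $r\asymp N^{0.2}$ and a graph $G_0$ on a vertex set $V$ with $\log|V|\le\ell:=CN^{0.8}\log N$. The construction takes time $e^{O(\ell)}$, and with probability $1-o(1)$ it has the following properties.

- If the formula is unsatisfiable, every clique has fewer than $3r/4$ vertices.
- If it is satisfiable, there is a clique $\Lambda^*$ of size $r$ that contains every clique of size at least $3r/4$.

*Proof.* See §A. □

We fix the following parameters, without optimizing the exponents:

$$\begin{gathered}
w=\lceil N^{0.17}\rceil,\qquad g=\lceil N^{0.13}\rceil,\qquad q=2^{\lceil N^{0.3}\rceil},\qquad \zeta=w/r,\qquad \epsilon=\zeta/32,\\
m=r+\Big\lceil \frac{3\ell}{\epsilon\log q}\Big\rceil,\qquad M=\lceil \exp(N^{0.01})\rceil,\qquad t=\lceil N^{0.975}\rceil .
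\end{gathered} \tag{3.1}$$

---

**Algorithm 1** ("Isolate" stage). The input is an admissible formula and an integer $k\le M$.

1. Construct $G_0$. Draw independent uniform vectors $a(x)\in\mathbb F_q^m$ for $x\in V$.
2. For each tuple $(z_1,\dots,z_g)\in(\mathbb F_q^m)^g$, perform $k^2$ independent runs of steps 3–5.
3. Keep each $w$-clique $Q$ of $G_0$ as a left vertex, independently with probability $k/\binom rw$. Associate with $Q$ the subspace $F_Q=\operatorname{span}\{z_1,\dots,z_g,\ a(x):x\in Q\}$.
4. Draw $kq^r$ independent uniform linear functionals $\phi:\mathbb F_q^m\to\mathbb F_q$ as right vertices.
5. Join $Q$ to $\phi$ if $F_Q\subseteq\ker\phi$, and output the resulting graph.

---

A biclique in such a graph corresponds to a subspace $U$. If $\dim U>r$, few right vertices vanish on $U$. If $\dim U\le r$ and $U$ contains many of the $F_Q$, then $U$ must contain $a(x)$ for all but at most $g$ of the vertices $x\in\Lambda^*$. For a suitable tuple, the vectors $z_i$ act as parity checks of an erasure code and force $U$ to contain the missing vectors as well. This last step removes all approximate solutions and produces isolation.

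### 3.2 "Hide" Stage: From Graphs to Data

Fix a rational constant $\beta>0$ and set

$$d=\lceil\exp(N^{0.99})\rceil,\qquad n=\lceil d^\beta\rceil,\qquad K=\lceil\exp((\log d)^{0.01})\rceil,\qquad \rho=2/\sqrt n. \tag{3.2}$$

For large $N$ we have $K^3\le M$ and $t\log K=o(\log d)$.

---

**Algorithm 2** ("Hide" stage). The input is a graph with vertex set $\mathcal W$, $|\mathcal W|\le e^t$, and adjacency matrix $\mathbf A$.

1. Assign to the vertices $i\in\mathcal W$ disjoint blocks of $B=\lfloor de^{-t}\rfloor$ columns.
2. Choose a column $\iota(i)$ uniformly from block $i$, independently for each $i$.
3. Fill the chosen columns with $n$ independent rows from $\mathcal N(\mathbf 0,\mathbf I+\rho\mathbf A)$. Fill all other entries with independent standard Gaussians.

---

The covariance in step 3 is valid because $\rho\|\mathbf A\|_2\le\rho e^t=o(1)$.

## 4 Theoretical Results

### 4.1 Main Result

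**Theorem 4.1.** Assume ETH. Fix a rational $\beta>0$, and let $n=\lceil d^\beta\rceil$ and $K=\lceil\exp((\log d)^{0.01})\rceil$. Let $s=s(d)$ be an even integer, computable in time polynomial in $d$, with $\log d\le s\le K/2$. Put

$$\theta=s/\sqrt n .$$

Then for every estimator $\widehat{\mathbf u}$ running in time $\exp((\log d)^{1.005})$, there are infinitely many $d$ such that

$$\inf_{\mathbf\Sigma\in\Theta_d(s,\theta)}\ \inf_{\mathbb Q\in\mathcal G_K(\mathbf\Sigma)}\ \mathbb E_{\mathbb Q}\langle\widehat{\mathbf u},\mathbf u^*\rangle^2\le\frac{\log d}{s}. \tag{4.1}$$

The familiar upper bounds hold in the same model.

**Proposition 4.2.** Let $2s\le K$, $n\ge s\log d$, $\mathbf\Sigma\in\Theta_d(s,\theta)$ and $\mathbb Q\in\mathcal G_K(\mathbf\Sigma)$. With probability at least $1-2d^{-2}$, exhaustive search and a polynomial-time convex relaxation satisfy, respectively,

$$\sin^2\angle(\widehat{\mathbf u},\mathbf u^*)\le \frac{Cs\log d}{n\theta^2}
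\qquad\text{and}\qquad
\sin^2\angle(\widehat{\mathbf u},\mathbf u^*)\le \frac{Cs^2\log d}{n\theta^2}.$$

*Proof.* See §B.1. □

Suppose that $s\gg\log d$. At the parameters of Theorem 4.1, exhaustive search is consistent throughout the model. Every efficient estimator is nearly orthogonal to $\mathbf u^*$ somewhere in it. Thus (1.1) is necessary up to a factor of order $\log d$.

### 4.2 Analysis of the "Isolate" Stage

**Theorem 4.3.** Let $k\le M$ and $k\to\infty$. Algorithm 1 runs in time $\exp(N^{0.98})$ and outputs at most $e^t$ graphs, each with at most $e^t$ vertices. With probability $1-o(1)$ the following hold.

- If the formula is unsatisfiable, every output graph is $(M,t)$-sparse.
- If the formula is satisfiable, some output graph has an isolated $k$-biclique.

*Proof.* See §5.1. □

### 4.3 Analysis of the "Hide" Stage

**Theorem 4.4.** Let $N$ be large, and apply Algorithm 2 to a graph with an isolated $k$-biclique $S$. Condition on $\iota|_S$, and let $\mathbb Q_0$ be the law of the output. Define

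$$\mathbf\Sigma=\mathbf I_d+\rho\big(\mathbf 1_{\iota(S_L)}\mathbf 1_{\iota(S_R)}^T+\mathbf 1_{\iota(S_R)}\mathbf 1_{\iota(S_L)}^T\big). \tag{4.2}$$

Then some $\mathbb Q\in\mathcal G_K(\mathbf\Sigma)$ satisfies $\operatorname{TV}(\mathbb Q_0,\mathbb Q)\le3e^{-t}$.

*Proof.* See §5.2. □

With $s=2k$ and $\theta=\rho k=s/\sqrt n$, the matrix (4.2) has eigenvalues $1+\theta,1,\dots,1,1-\theta$. Its leading eigenvector is $\mathbf u^*=\mathbf 1_{\iota(S)}/\sqrt s$.

### 4.4 Planted Biclique and Approximation

Consider random matrices in $\{\pm1\}^{d\times d}$ that equal $+1$ on a fixed unknown $k\times k$ submatrix, and whose other entries are uniform and $K$-wise independent. We call this the *$K$-wise independent planted biclique model*.

**Theorem 4.5.** Assume ETH, let $K$ and $s$ be as in Theorem 4.1, and put $k=s/2$. No randomized algorithm running in time $\exp((\log d)^{1.005})$ recovers the planted submatrix with probability $1/2$ under every law in this model, for all large $d$.

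**Corollary 4.6.** Under the same assumptions, no randomized polynomial-time algorithm approximates the densest $s$-subgraph of a $d$-vertex graph within a factor $s/\log d$. Neither can one approximate $\|\mathbf A\|_{2,s}$, for symmetric $d\times d$ matrices, within a factor $\sqrt{s/\log d}$.

Both are proved in §B.2. Factors of this size were previously obtained from planted clique assumptions (Manurangsi, Rubinstein and Schramm, 2021; Tang, Han and Zhang, 2026). Unlike the two theorems, the corollary does not use isolation.

## 5 Proof of Main Results

Throughout, $N$ is sufficiently large.

### 5.1 Proof of Theorem 4.3

**Proof Strategy:** We first show that only one subspace of dimension at most $r$ can contain many of the $F_Q$. We then convert this fact into (2.1).

Several devices are borrowed. Small consistent sets serve as vertices in birthday repetition (Aaronson, Impagliazzo and Moshkovitz, 2014), and Lemma 5.2 is related to the collision counting of Manurangsi (2017). The right vertices play the role of the threshold graphs of Lin (2018). Subsampling is used by Chalermsook et al. (2017). Lemma 5.1 refines the standard fact that random sets are subspace-evasive.

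By (3.1), there are $q^{mg}=\exp(O(N^{0.96}\log N))$ tuples. Each graph has at most $e^{\ell w}=\exp(O(N^{0.97}\log N))$ left vertices and $\exp(O(N^{0.5}))$ right vertices. This gives the size and time bounds.

Assume the conclusion of Lemma 3.1, and put $\Lambda^*=\emptyset$ if the formula is unsatisfiable. For a subspace $U\subseteq\mathbb F_q^m$, define

$$\Lambda_U=\{x\in V:a(x)\in U\},\qquad \alpha_U=r-|\Lambda_U\cap\Lambda^*|.$$

**Lemma 5.1.** With probability $1-o(1)$, the vectors $a(x)$, $x\in\Lambda^*$, are linearly independent, and every $U$ with $\dim U\le r$ satisfies

$$|\Lambda_U|\le r+\epsilon\alpha_U. \tag{5.1}$$

*Proof.* The first claim fails with probability at most $rq^{r-m}$.

Suppose that (5.1) fails with $\alpha_U=\alpha$, and put $\kappa=\lfloor\epsilon\alpha\rfloor+1$. Then there are $r-\alpha$ vertices of $\Lambda^*$ and $\alpha+\kappa$ other vertices whose vectors span at most $r$ dimensions. Since $\alpha+\kappa\le2\kappa/\epsilon$, there are at most $2^re^{2\ell\kappa/\epsilon}$ choices of these vertices.

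Fix one choice and reveal its $r+\kappa$ vectors in order. At least $\kappa$ of them must fall in the span of their predecessors while that span has dimension at most $r$. This has probability at most

$$2^{r+\kappa}q^{(r-m)\kappa}\le4^re^{-3\ell\kappa/\epsilon}.$$

A union bound over all choices and all $\alpha$ gives $(r+1)8^re^{-\ell/\epsilon}=o(1)$. □

From now on, fix a map $a$ with these properties. Put

$$\eta=(r+1)\exp(-\zeta^2g/16)=\exp(-\Omega(N^{0.07})).$$

**Lemma 5.2.** If $\dim U\le r$ and $\alpha_U>g$, then $\Lambda_U$ contains at most $\eta\binom rw$ cliques of size $w$.

*Proof.* Write $\Lambda=\Lambda_U$ and $\alpha=\alpha_U$. Take a maximal family of disjoint non-adjacent pairs in $\Lambda$, and let $\mu$ be its size. The remaining $|\Lambda|-2\mu$ vertices form a clique. By Lemma 3.1, this clique either lies in $\Lambda\cap\Lambda^*$ or has fewer than $3r/4$ vertices. In both cases its size is at most $r-\alpha/4$, so

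$$2\mu\ge|\Lambda|-r+\alpha/4. \tag{5.2}$$

Let $z=\zeta/(1-\zeta)$. A clique uses at most one vertex of each pair. Hence

$$\sum_{Q\subseteq\Lambda\text{ a clique}}z^{|Q|}\le(1+2z)^{\mu}(1+z)^{|\Lambda|-2\mu}=(1+z)^{|\Lambda|}(1-\zeta^2)^{\mu}.$$

Since $w$ is the mode of the $\operatorname{Binomial}(r,\zeta)$ law, $\binom rwz^w\ge(1+z)^r/(r+1)$. Together with (5.2), this shows that the number of $w$-cliques in $\Lambda$, divided by $\binom rw$, is at most

$$(r+1)\exp\Big\{(|\Lambda|-r)\big[\log(1+z)-\zeta^2/2\big]-\zeta^2\alpha/8\Big\}.$$

The quantity in square brackets lies in $(0,2\zeta]$. By (5.1), the exponent is at most $2\zeta\epsilon\alpha-\zeta^2\alpha/8=-\zeta^2\alpha/16$. □

In the satisfiable case, write $\Lambda^*=\{x_1,\dots,x_r\}$ and $U^*=\operatorname{span}a(\Lambda^*)$. Fix distinct nonzero $\omega_1,\dots,\omega_r\in\mathbb F_q$. Call a run of steps 3–5 *relevant* if its tuple is

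$$z_i=\sum_{j=1}^r\omega_j^{\,i-1}a(x_j),\qquad i=1,\dots,g. \tag{5.3}$$

In the unsatisfiable case, call every run relevant. Call a subspace *ordinary* if it has dimension at most $r$ and, in the satisfiable case, differs from $U^*$.

**Lemma 5.3.** In a relevant run, each ordinary subspace contains $F_Q$ for at most $\eta\binom rw$ cliques $Q$. In the satisfiable case, $F_Q\subseteq U^*$ if and only if $Q\subseteq\Lambda^*$.

*Proof.* Let $U$ be ordinary. If $F_Q\subseteq U$, then $Q\subseteq\Lambda_U$ and $U$ contains every $z_i$. When $\alpha_U>g$, Lemma 5.2 applies. This covers the unsatisfiable case, where $\alpha_U=r$.

Suppose that $\alpha_U\le g$ and that $U$ contains every $z_i$. Modulo $U$, the first $\alpha_U$ equations of (5.3) form an invertible homogeneous Vandermonde system in the vectors $a(x_j)$ that lie outside $U$. So there are no such vectors. Then $U\supseteq U^*$, and comparing dimensions gives $U=U^*$, a contradiction.

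Finally, (5.1) with $\alpha_{U^*}=0$ gives $\Lambda_{U^*}=\Lambda^*$, which proves the second claim. □

In the satisfiable case, let $S_L$ consist of the left vertices $Q\subseteq\Lambda^*$, and let $S_R$ consist of the right vertices that vanish on $U^*$. These sets form a biclique $S$. In the unsatisfiable case, put $S=\emptyset$.

**Lemma 5.4.** A relevant run outputs a graph that is $(M,t)$-sparse outside $S$, with probability $1-e^{-\Omega(N)}$.

*Proof.* Put $t_0=\lceil N^{0.95}\rceil$ and $t_1=\lceil N^{0.7}\rceil$. If a sum of independent indicators has mean $\lambda$, it is at least $j$ with probability at most $\lambda^j$. We use this to establish three events.

(E1) *Every ordinary subspace contains $F_Q$ for at most $t_0$ left vertices $Q$.*

It suffices to consider subspaces spanned by some of the $F_Q$. Each is spanned by the $z_i$ and at most $r$ vectors $a(x)$, so there are at most $e^{\ell r}=\exp(O(N\log N))$ of them. By Lemma 5.3, each violates (E1) with probability at most $(k\eta)^{t_0}=\exp(-\Omega(N^{1.02}))$.

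(E2) *For every nonempty set $A$ of at most $M$ left vertices, at most $t_1|A|$ right vertices have neighbors in $A$ whose subspaces together span more than $r$ dimensions.*

Condition on the left vertices. A right vertex of this kind already has at most $r+1$ neighbors in $A$ that span more than $r$ dimensions. The expected number of such vertices is therefore at most $kq^r\cdot M^{r+1}q^{-r-1}\le q^{-1/2}$. So a given $A$ fails with probability at most $q^{-t_1|A|/2}=e^{-\Omega(N)|A|}$. There are at most $e^{t|A|}$ sets of this size.

(E3) *In the satisfiable case, every left vertex $Q\notin S_L$ has at most $t_1$ neighbors in $S_R$.*

These neighbors vanish on $F_Q+U^*$, which has dimension at least $r+1$. Their expected number is at most $k/q\le q^{-1/2}$, and the same union bound applies.

Assume these events. Let $T=A\cup A'$ be disjoint from $S$, with $|T|\le M$, where $A$ is its left part and $A'$ its right part.

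For $\phi\in A'$, every subspace of $\ker\phi$ of dimension at most $r$ is ordinary. Applying (E1) to $U^*\cap\ker\phi$ shows that $\phi$ has at most $t_0$ neighbors in $S_L$. With (E3), there are at most $t_0|T|$ edges between $T$ and $S$.

It remains to count the edges inside $T$. For $2t_0\le j\le|A|$, let $n_j$ be the number of $\phi\in A'$ with at least $j$ neighbors in $A$. Draw $y=\lceil4(r+1)|A|/j\rceil$ independent uniform elements of $A$, and fix one such $\phi$.

While the sampled neighbors of $\phi$ span at most $r$ dimensions, their span is ordinary. By (E1), the next draw then enlarges it with probability at least $j/(2|A|)$. The expected number of draws needed to exceed dimension $r$ is thus at most $2(r+1)|A|/j$. By Markov's inequality, $y$ draws suffice with probability at least $1/2$.

Applying (E2) to the sampled set and taking expectations gives $n_j/2\le t_1y$. Hence $n_j\le10(r+1)t_1|A|/j$, and

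$$e(T)\le2t_0|A'|+\sum_{j\ge2t_0}n_j\le2t_0|A'|+10(r+1)t_1|A|\log M .$$

Altogether, $e(T\cup S)-e(S)=O(N^{0.95})|T|\le t|T|$. □

We can now prove Theorem 4.3. There are at most $e^t$ runs, so Lemma 5.4 holds for all relevant runs simultaneously with probability $1-o(1)$. This settles the unsatisfiable case.

In a relevant run of the satisfiable case, $|S_L|$ and $|S_R|$ are independent binomial variables with mean $k$. Both equal $k$ with probability at least $c/k$. Among the $k^2$ relevant runs, this occurs at least once with probability $1-o(1)$. □

### 5.2 Proof of Theorem 4.4

**Proof Strategy:** Sparsity outside $S$ bounds the likelihood ratio of any few vertices. Random placement then dilutes their effect, so that a small bounded correction cancels it exactly. For Boolean variables, corrections to exact limited independence go back to Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018). Our correction uses a Riesz product.

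**Lemma 5.5.** Let $Y_1,\dots,Y_B$ be independent and identically distributed, and let $|f|\le H$. Define

$$\mathcal Af=\frac1B\sum_{j=1}^B\big[f(Y_j)-\mathbb Ef(Y_j)\big].$$

There is a function $\mathcal Rf$ of $(Y_1,\dots,Y_B)$ such that $|\mathcal Rf|\le4KH/\sqrt B$, and $\mathbb E[\mathcal Rf\mid Y_J]=\mathbb E[\mathcal Af\mid Y_J]$ whenever $|J|\le K$.

*Proof.* Bernstein's inequality gives $|P'(0)|\le K\max_{[-1,1]}|P|$ for polynomials of degree at most $K$. By duality, there is a signed measure $\sigma$ on $[-1,1]$, with total variation at most $K$, such that $\int\lambda^j\,d\sigma=\mathbb 1[j=1]$ for $0\le j\le K$. Put $\xi_j=[f(Y_j)-\mathbb Ef(Y_j)]/(2H\sqrt B)$ and

$$\mathcal Rf=\frac{2H}{\sqrt B}\int\operatorname{Im}\prod_{j=1}^B\big(1+\sqrt{-1}\,\lambda\xi_j\big)\,d\sigma(\lambda).$$

The product has modulus at most $(1+1/B)^{B/2}<2$, which gives the bound.

Now expand the product. The linear terms contribute $\mathcal Af$, and the terms of orders $2,\dots,K$ integrate to zero. Every higher term contains a centered factor $\xi_j$ with $j\notin J$, so its conditional expectation vanishes. □

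**Local Likelihood Ratios:** Let $y=(y_i)_{i\in\mathcal W}$ denote a family of columns in $\mathbb R^n$. Let $\mathbf A_0$ retain only the edges inside $S$. Let $\Phi(y)$ be the density of $\mathcal N(\mathbf 0,\mathbf I+\rho\mathbf A)^{\otimes n}$ with respect to $\mathcal N(\mathbf 0,\mathbf I+\rho\mathbf A_0)^{\otimes n}$. Expectations over $y$ refer to the latter law, under which $y_S$ and the columns $y_i$, $i\notin S$, are independent.

For $T\subseteq\mathcal W\setminus S$, put $\Phi_T=\mathbb E[\Phi\mid y_S,y_T]$. This is the likelihood ratio of the columns in $S\cup T$. In particular, $\Phi_\emptyset=1$.

Suppose that $|T|\le K$. Restrict both adjacency matrices to $S\cup T$, and set

$$\mathbf W=\rho(\mathbf I+\rho\mathbf A_0)^{-1/2}(\mathbf A-\mathbf A_0)(\mathbf I+\rho\mathbf A_0)^{-1/2}.$$

Then $\|\mathbf W\|_2=o(1)$, and (2.1) gives $\|\mathbf W\|_{\mathrm F}^2\le4\rho^2t|T|$. The Gaussian second moment formula yields

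$$\mathbb E\Phi_T^2=\det(\mathbf I-\mathbf W^2)^{-n/2}\le\exp\big(n\|\mathbf W\|_{\mathrm F}^2\big)\le e^{16t|T|}. \tag{5.4}$$

**Truncation:** Put $R=e^{18t}$. Let $\mathcal E$ be the event that $\Phi_T\le R^{|T|}$ for all $T$ with $1\le|T|\le K$. By (5.4),

$$\mathbb E[\Phi\mathbb 1_{\mathcal E^c}]\le\sum_T\frac{\mathbb E\Phi_T^2}{R^{|T|}}\le\sum_{j\ge1}e^{tj}e^{-2tj}\le2e^{-t}.$$

Define $\Psi=\Phi\mathbb 1_{\mathcal E}+1-\mathbb E[\Phi\mathbb 1_{\mathcal E}\mid y_S]$ and $\Psi_T=\mathbb E[\Psi\mid y_S,y_T]$. Then

$$\Psi\ge0,\qquad\Psi_\emptyset=1,\qquad\mathbb E|\Psi-\Phi|\le4e^{-t},\qquad\Psi_T\le(2R)^{|T|}\ \text{ for }|T|\le K. \tag{5.5}$$

**Correction:** Let $\mathbb P=\mathcal N(\mathbf 0,\mathbf\Sigma)^{\otimes n}$. The density of $\mathbb Q_0$ with respect to $\mathbb P$ is the average of $\Phi\big((\mathbf X_{\iota(i)})_{i\in\mathcal W}\big)$ over the positions $\iota(i)$, $i\notin S$. Let $L$ be the same average of $\Psi$.

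Write $\mathcal A_i$ and $\mathcal R_i$ for the operations of Lemma 5.5 applied to the argument $y_i$, using the columns of block $i$ and holding all other arguments fixed. Averaging the Hoeffding decomposition of $\Psi$, taken conditionally on $y_S$, gives

$$L=1+\sum_{\emptyset\ne T\subseteq\mathcal W\setminus S}L_T,\qquad L_T=\Big(\prod_{i\in T}\mathcal A_i\Big)\Psi_T .$$

For $1\le|T|\le K$, let $\Delta_T$ be the result of applying the operations $\mathcal R_i$, $i\in T$, successively to $\Psi_T$. Put $\Delta=\sum_T\Delta_T$. Since $e^t$, $R$ and $K$ are all $d^{o(1)}$, Lemma 5.5 and (5.5) give

$$|\Delta|\le\sum_{j\ge1}\Big(\frac{8e^tRK}{\sqrt B}\Big)^j\le\delta:=d^{-1/3}. \tag{5.6}$$

Fix a set $J$ of at most $K$ columns. Let $E_i$ integrate out the columns of block $i$ that lie outside $J$. Lemma 5.5 states that $E_i\mathcal R_i=E_i\mathcal A_i$.

The map $E_i\mathcal A_i$ is linear and commutes with $E_{i'}$ for $i'\ne i$. Therefore, in $\big(\prod_{i\in T}E_i\big)\Delta_T$, we may replace each $\mathcal R_i$ by $\mathcal A_i$, starting from the outermost. This gives

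$$\mathbb E_{\mathbb P}[\Delta_T\mid\mathbf X_{J\cup\iota(S)}]=\mathbb E_{\mathbb P}[L_T\mid\mathbf X_{J\cup\iota(S)}],\qquad1\le|T|\le K .$$

If $|T|>K$, some block indexed by $T$ misses $J$, so the conditional expectation of $L_T$ is zero. Consequently,

$$\mathbb E_{\mathbb P}[L-\Delta\mid\mathbf X_{J\cup\iota(S)}]=1. \tag{5.7}$$

Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=(L-\Delta+\delta)/(1+\delta)$. This density is nonnegative by (5.6). By (5.7), it defines a law in $\mathcal G_K(\mathbf\Sigma)$. Finally, (5.5) and (5.6) give

$$\operatorname{TV}(\mathbb Q_0,\mathbb Q)\le2e^{-t}+2\delta\le3e^{-t}. \qquad\square$$

### 5.3 Proof of Theorem 4.1

Suppose that an estimator violates (4.1) for all large $d$. We use it to decide an admissible formula with $N$ clauses.

Choose $d$ as in (3.2), and run Algorithm 1 with $k=s/2$. For each output graph, repeat the following test $s^2$ times.

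1. Run Algorithm 2, and apply the estimator to the resulting data.
2. Let $I=\{i\in\mathcal W:|\widehat u_{\iota(i)}|\ge1/s\}$, so that $|I|\le s^2$. Let $I'$ be the set of vertices with more than $2t$ neighbors in $I$.
3. Accept if $|I\cup I'|\le M$ and the graph induced on $I\cup I'$ has a nonempty subgraph of minimum degree greater than $2t$.

The last condition is checked by repeatedly deleting vertices of low degree. The total time is at most $\exp(N^{0.999})$.

**Unsatisfiable Formulas:** An accepting test exhibits a set $T$ with $|T|\le M$ and $e(T)>t|T|$. By Theorem 4.3, with probability $1-o(1)$ no output graph contains such a set.

**Satisfiable Formulas:** With probability $1-o(1)$, some output graph has an isolated $k$-biclique $S$. Consider one test on this graph. Condition on $\iota|_S$, and take $\mathbb Q$ from Theorem 4.4.

The variable $\langle\widehat{\mathbf u},\mathbf u^*\rangle^2$ lies in $[0,1]$, and its mean under $\mathbb Q$ exceeds $\log d/s$. Hence

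$$\mathbb Q_0\Big(\langle\widehat{\mathbf u},\mathbf u^*\rangle^2\ge\frac{\log d}{2s}\Big)\ge\frac{\log d}{2s}-3e^{-t}\ge\frac1s .$$

We show that the test accepts on this event. Splitting $S$ into $S\cap I$ and $S\setminus I$ gives

$$\sqrt s\,|\langle\widehat{\mathbf u},\mathbf u^*\rangle|\le\sqrt{|S\cap I|}+1.$$

Thus $|S\cap I|\ge(\log d)/3>4t$. One side of $S$ therefore has more than $2t$ vertices in $I$, and the whole other side lies in $I'$. Since $k>2t$, these vertices form the required subgraph.

It remains to bound $|I\cup I'|$. Suppose that $I'\setminus(I\cup S)$ contains $|I|+1$ vertices, and let $T$ be their union with $I\setminus S$. Then $|T|\le2|I|+1\le M$, and

$$e(T\cup S)-e(S)>2t(|I|+1)>t|T|.$$

This contradicts (2.1). Hence $|I\cup I'|\le2s^2+s\le M$, and the test accepts.

Each test on this graph accepts with probability at least $1/s$, so one of the $s^2$ tests accepts with probability $1-o(1)$. We have decided the formula with bounded error, contradicting Lemma 2.3. □

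## 6 Discussion

**Where the Factor $s^2$ Arises:** The product $n\theta^2$ enters the proof through (5.4). The edges outside the biclique can be hidden as long as $n\rho^2t$ is small compared with $\log d$. Thus each edge may carry a correlation of order $1/\sqrt n$. The edges inside the biclique add coherently and produce an eigengap of order $s/\sqrt n$.

**Relationship with Independent Sampling:** The hard law $\mathbb Q$ depends on the formula, and its rows need not be independent. Our result is therefore not a reduction from 3-SAT to a fixed input distribution. It does not conflict with the barriers to such reductions (Bogdanov and Trevisan, 2006).

It does constrain algorithms for independent Gaussian data. Under ETH, a proof that an efficient estimator succeeds throughout $\Theta_d(s,\theta)$, at the parameters of Theorem 4.1, must use the joint law of more than $K$ variables. Concentration bounds for all submatrices of size at most $K$ cannot suffice. When $s$ is polylogarithmic in $d$, the number $K$ exceeds every power of $s$.

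**Parameter Regime:** The theorem covers $s=d^{o(1)}$ and $n=d^\beta$, including the high-dimensional case $\beta<1$. The eigengap consequently tends to zero. The covariance (4.2) is non-spiked, so the proof uses the general covariance class. A constant eigengap, polynomial sparsity and the single-spike model remain open.

## 7 Conclusion

For locally Gaussian data, the quadratic sample size requirement of efficient sparse PCA follows from the worst-case hardness of 3-SAT. The proof isolates one dense subgraph by linear algebra, and then makes all remaining structure exactly invisible to any $K$ variables. Theorem 4.3 is purely combinatorial. As Theorem 4.5 illustrates, it can serve as a worst-case starting point for other planted problems.

## A Proof of Lemma 3.1

We arrange the formula on a grid and encode the grid by bivariate polynomials. This technique is standard in probabilistically checkable proofs; see Polishchuk and Spielman (1994).

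**Grid Equations:** Let $h=\lceil N^{0.2}\rceil$ and $b=\lceil4N/h^2\rceil$. Choose a prime $p\in[16h,32h]$ and a set $H\subset\mathbb F_p$ of size $h$. Independently assign each clause a uniform row in $H$ and each variable a uniform column in $H$. Place each occurrence of a variable in a clause in the corresponding cell.

Two occurrences are placed independently unless they share a clause or a variable. The load of a cell therefore has mean at most $3N/h^2$ and variance $O(N/h^2)$. By Chebyshev's inequality, all loads are at most $b$ with probability $1-O(h^4/N)=1-o(1)$.

Give each cell $b$ slots with values in $\mathbb F_p$. Require used slots to be Boolean, unused slots to be zero, and every clause to hold. These are at most $2hb$ equations per row, each of degree at most three. Requiring the copies of each variable to agree takes at most $hb$ linear equations per column.

We obtain polynomial maps $R_i,C_j:(\mathbb F_p^b)^H\to(\mathbb F_p^{2b})^H$ of degree at most three, for $i,j\in H$. Satisfying assignments correspond bijectively to arrays whose $i$-th row is a zero of $R_i$ and whose $j$-th column is a zero of $C_j$, for all $i$ and $j$.

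**Polynomial Encoding:** Interpolate the coefficients of these maps to define $R_x$ and $C_y$ for all $x,y\in\mathbb F_p$, with degree less than $h$ in the subscript. Put $Z(x)=\prod_{i\in H}(x-i)$.

Consider bivariate polynomials $f,f_1,f_2$ with values in $\mathbb F_p^b,\mathbb F_p^{2b},\mathbb F_p^{2b}$. Their degrees in $(x,y)$ are required to be less than $(h,h)$, $(3h,h)$ and $(h,3h)$, respectively. Impose the polynomial identities

$$R_x\big(f(x,\cdot)|_H\big)=Z(x)\,f_1(x,\cdot)|_H,\qquad C_y\big(f(\cdot,y)|_H\big)=Z(y)\,f_2(\cdot,y)|_H. \tag{A.1}$$

A solution of the grid equations determines $f$ by interpolation, and then $f_1$ and $f_2$ by division and interpolation. Conversely, (A.1) implies that $f|_{H\times H}$ solves the grid equations. Thus (A.1) has exactly one solution if the formula is satisfiable, and none otherwise.

**The Graph:** A *row vertex* consists of a point $x\in\mathbb F_p$ and candidates for the three univariate polynomials $f(x,\cdot)$, $f_1(x,\cdot)$, $f_2(x,\cdot)$. The candidates must obey the degree bounds and satisfy the first equation of (A.1) at $x$. *Column vertices* are defined symmetrically.

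Two vertices of the same kind are adjacent if their points differ. A row vertex and a column vertex are adjacent if they agree at their crossing. There are at most $2p\cdot p^{9hb}$ vertices, so $\log|V|=O(N^{0.8}\log N)$. Put $r=2p$. A solution of (A.1) gives a clique $\Lambda^*$ of size $r$.

Any clique of size at least $3r/4$ has at least $p/2\ge8h$ vertices of each kind. Interpolate $f$ and $f_2$ from $h$ of its rows, and $f_1$ from $3h$ of its rows. By the degree bounds, these interpolants agree with every column of the clique, and hence with every row.

The identities (A.1) have degree less than $4h$ and hold at $8h$ points, so they hold identically. The formula is therefore satisfiable, and the clique lies in $\Lambda^*$. □

## B Proof of the Remaining Results

### B.1 Proof of Proposition 4.2

For $|J|=j\le2s$, the matrix $\mathbf X_J$ has independent Gaussian rows. Standard covariance concentration gives $\|\widehat{\mathbf\Sigma}_J-\mathbf\Sigma_J\|_2\le C\sqrt{j\log d/n}$ with probability at least $1-d^{-3j}$. This holds for all such $J$ simultaneously with probability at least $1-2d^{-2}$.

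Let $\widehat{\mathbf u}$ maximize the sample variance over $s$-sparse unit vectors, and let $\psi$ be its angle with $\mathbf u^*$. The eigengap and the optimality of $\widehat{\mathbf u}$ give

$$\theta\sin^2\psi\le\big\langle\widehat{\mathbf\Sigma}-\mathbf\Sigma,\ \widehat{\mathbf u}\widehat{\mathbf u}^T-\mathbf u^*\mathbf u^{*T}\big\rangle\le2\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_{2,2s}\sin\psi .$$

This proves the first bound.

For the second, maximize $\langle\widehat{\mathbf\Sigma},\mathbf\Pi\rangle-\lambda\sum_{i,j}|\mathbf\Pi_{ij}|$ over $\mathbf\Pi\succeq0$ with trace one. Theorem 3.1 of Vu et al. (2013) states that the maximizer is within Frobenius distance $4s\lambda/\theta$ of $\mathbf u^*\mathbf u^{*T}$ whenever $\lambda\ge\max_{i,j}|\widehat{\mathbf\Sigma}_{ij}-\mathbf\Sigma_{ij}|$. Take $\lambda=C\sqrt{\log d/n}$. Passing to the leading eigenvector of the maximizer loses at most a factor of two in this distance. □

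### B.2 Proof of Theorem 4.5 and Corollary 4.6

**Planted Biclique:** Take a graph from Algorithm 1. Place each left vertex uniformly in its own block of $B$ rows, and each right vertex uniformly in its own block of $B$ columns. Set the entries corresponding to edges to $+1$, and fill all other entries with independent uniform signs.

Suppose that the graph has an isolated $k$-biclique $S$, and condition on its position. Let $L$ be the density of the entries outside the planted submatrix, relative to the uniform law.

For a nonempty set $H$ of these entries, the Fourier coefficient $\widehat L(H)$ is the probability that all entries of $H$ are embedded edges. It vanishes unless $H$ is a placement of a set of edges. In that case it equals $B^{-|T|}$, where $T\ne\emptyset$ is the set of endpoints outside $S$. Each such edge set has $B^{|T|}$ placements. By (2.1) and $t\log K=o(\log d)$,

$$\sum_{1\le|H|\le K}K^{|H|}\widehat L(H)^2\le\sum_{1\le|T|\le2K}B^{-|T|}(1+K)^{t|T|}\le d^{-1+o(1)}. \tag{B.1}$$

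Let $f$ be a polynomial of degree at most $K$ in the entries. We use hypercontractivity, interpolation of norms, and the inequality $\|f\|_2\le e^K\|f\|_1$ (O'Donnell, 2014, Chapter 9) to obtain

$$\Big(\sum_HK^{-|H|}\widehat f(H)^2\Big)^{1/2}\le\|f\|_{1+1/K}\le\|f\|_1^{\frac{K-1}{K+1}}\|f\|_2^{\frac2{K+1}}\le e^2\|f\|_1 .$$

With (B.1) and the Cauchy–Schwarz inequality, this gives $|\mathbb E[f(L-1)]|\le\delta\|f\|_1$, where $\delta=d^{-1/3}$.

By the Hahn–Banach theorem, some function $\Delta$ with $|\Delta|\le\delta$ has the same Fourier coefficients as $L-1$ up to degree $K$. Then $(L-\Delta+\delta)/(1+\delta)$ is the density of a $K$-wise independent uniform law, within total variation $2\delta$ of our output.

A recovery algorithm therefore finds $S$ with probability at least $1/2-2\delta$. An $(M,t)$-sparse graph contains no $k$-biclique, because $k>2t$. We run the algorithm a constant number of times on each output graph, and accept if it returns the image of a $k$-biclique of that graph. This contradicts Lemma 2.3. □

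**Approximation:** Take the disjoint union of all outputs of Algorithm 1, and pad it with isolated vertices to $d$ vertices. Let $\mathbf A$ be its adjacency matrix. By Theorem 4.3, the following hold with probability $1-o(1)$.

- If the formula is satisfiable, some $s$ vertices span $s^2/4$ edges, and $\|\mathbf A\|_{2,s}\ge s/2$.
- Otherwise, any $s$ vertices span at most $ts$ edges. Bounding the spectral norm by the Frobenius norm then gives $\|\mathbf A\|_{2,s}\le\sqrt{2ts}$.

Since $t=o(\log d)$, either approximation would distinguish the two cases, contradicting Lemma 2.3. □
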